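\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\hP}{\widehat P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Optimal regression with oblivious outliers at every sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model $y=X\beta^*+\eta$, where $X\in\R^{n\times d}$ is random and $\eta$ is any fixed vector with an $\alpha$ fraction of entries of magnitude at most $\sigma$. For Gaussian $X$ and known $\sigma$, d'Orsi, Novikov and Steurer obtained squared error $O(\sigma^2d/\alpha^2n)$ from $n\gtrsim d/\alpha^2$ samples. We reduce the sample size to $n\gtrsim(d/\alpha)\log(2/\alpha)$, reduce the leading constant in the error to $1+\varepsilon$, and require no knowledge of $\alpha$ or $\sigma$. As $\alpha\to0$, both the constant and the order of the sample size are optimal.

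We also find the minimax rate below this sample size. Whenever $d<\alpha n\le n/2$, the optimal squared error is
\[
\sigma^2\cdot\Big(\Theta\Big(\frac{d}{\alpha^2n}\Big)\Big)^{\alpha n/(\alpha n-d)}.
\]
The upper bound extends to all centered log-concave designs and to a class of heavy-tailed designs. These estimators are not known to be efficiently computable. For $n\gtrsim d/\alpha^2$ we attain the sharp constant in nearly linear time.
\end{abstract}

\tableofcontents

\section{Introduction}

In linear regression we see $n$ pairs $(x_i,y_i)$ with $y_i=\ip{x_i,\beta^*}+\eta_i$ and wish to estimate $\beta^*\in\R^d$. If all noise values have size about $\sigma$, least squares has squared error about $\sigma^2d/n$. One huge noise value destroys this guarantee. Outliers that are chosen after seeing the design cannot be allowed to form a majority, since they could then imitate a second parameter vector.

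A majority of outliers can be tolerated if they are \emph{oblivious}, meaning that $\eta$ is fixed before the design $X$, with rows $x_1,\dots,x_n$, is drawn. We call $\eta\in\R^n$ \emph{$(\alpha,\sigma)$-bounded} if at least $m=\alpha n$ of its entries have magnitude at most $\sigma$. Here $m$ is a positive integer and $\sigma\ge0$. We assume nothing else about $\eta$.

Early consistent estimators for Gaussian design needed a sample size quadratic in $d$ \cite{TJSO14} or an inlier fraction that is at least inverse-logarithmic \cite{BJKK17,SBRJ19}. D'Orsi, Novikov and Steurer \cite[Theorem 1.1]{dNS21} removed both restrictions. They showed that the Huber-loss estimator, tuned to $\sigma$, satisfies with probability $1-2^{-d}$
\begin{equation}\label{eq:old}
\norm{\hat\beta-\beta^*}^2\le O\Big(\frac{\sigma^2d}{\alpha^2n}\Big)
\qquad\text{provided that}\qquad n\ge C\cdot\frac d{\alpha^2}.
\end{equation}
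Related work treats online algorithms \cite{PF20}, sparse parameters \cite{dLN21} and other designs \cite{Cd22,NWL22}.

The sample size in \eqref{eq:old} is necessary for vanishing error when $\sigma=1$, but not when the inliers are more accurate. For $\sigma=0$, exact recovery is possible from $O(d/\alpha)$ samples; see \cite{DGK25}. For $\sigma>0$, Compton and Schramm \cite{CS26} go below $d/\alpha^2$ samples under shape constraints on the noise. They give an efficient estimator for symmetric unimodal noise and $n\ge\tilde O(d/\alpha^{4/3})$. They also give an inefficient estimator for mixtures of a few symmetric log-concave densities, which is optimal up to polylogarithmic factors in the sample size.

For arbitrary oblivious noise, the optimal error in the range $d/\alpha<n\ll d/\alpha^2$ was, to our knowledge, undetermined. In this work we determine it. In particular, we find the sample size at which the error bound in \eqref{eq:old} starts to hold, and we find its leading constant.

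\subsection{Results about optimal estimators}

\paragraph{Gaussian design.}
Our first theorem strengthens \eqref{eq:old} in the sample size, in the constant, and in the information given to the estimator.

\begin{theorem}[Sharp guarantees with Gaussian design]\label{thm:sharp}
There is an estimator $\hat\beta$, whose only input is $(X,y)$, with the following property. Let $\eta$ be a deterministic $(\alpha,\sigma)$-bounded vector and let $X$ have iid $N(0,1)$ entries. Let $\varepsilon\in(0,1)$ and suppose that
\[
n\ge C_\varepsilon\cdot\frac d\alpha\ln\frac2\alpha,
\]
where $C_\varepsilon$ is a large enough constant depending only on $\varepsilon$. Then for every $t\ge0$, with probability at least $1-2e^{-t^2/2}-e^{-4d}$, for every $\beta^*\in\R^d$ and $y=X\beta^*+\eta$,
\begin{equation}\label{eq:sharp}
\norm{\hat\beta-\beta^*}\le(1+\varepsilon)\cdot\frac{\sigma(\sqrt d+t)}{\alpha\sqrt n}.
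\end{equation}
\end{theorem}

With $t=2\sqrt d$ this gives the error and the failure probability of \eqref{eq:old}, while the dependence of the sample size on $1/\alpha$ drops from quadratic to nearly linear. Since the estimator has no parameters, the bound holds for the best pair $(\alpha,\sigma)$ that meets the hypotheses. This removes, for Gaussian design, the need for a known scale discussed in \cite[Appendix A.3]{dNS21}. A change of estimator is unavoidable: convex M-estimators fail at exact recovery when $\sigma=0$ and $n\ll d/\alpha^2$ \cite[Theorem 4.6]{CS26}.

\paragraph{General random design.}
Our second theorem applies as soon as there are more inliers than unknowns. Call a random vector $x\in\R^d$ \emph{$K$-regular} if $\Sigma=\E xx\T$ is finite and invertible and if, whenever $v\T\Sigma v=1$, the variable $\ip{x,v}$ has a density $f$ with
\[
\int_\R f^*(t)\dd t\le K,\qquad\text{where } f^*(t)=\sup_{|s-t|<1}f(s).
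\]
For unimodal $f$ the integral equals $1+2\sup f$. Thus every full-dimensional centered log-concave vector is $3$-regular, by \cite[Lemma 5.5]{LV07}. Multivariate Student vectors with $\nu>2$ degrees of freedom are $K$-regular with $K$ depending only on $\nu$. The definition requires neither symmetry nor mean zero.

\begin{theorem}[Guarantees for every sample size]\label{thm:all}
There is an estimator $\hat\beta$, whose input is $(X,y,K)$, with the following property. Let $\eta$ be a deterministic $(\alpha,\sigma)$-bounded vector with $\alpha n>d$, and let the rows of $X$ be iid and $K$-regular. Then with probability at least $1-2^{-d}$, for every $\beta^*\in\R^d$ and $y=X\beta^*+\eta$,
\[
\norm{\Sigma^{1/2}(\hat\beta-\beta^*)}^2\le\sigma^2\cdot\Big(\frac{CK^4d}{\alpha^2n}\Big)^{\alpha n/(\alpha n-d)},
\]
where $C$ is an absolute constant.
\end{theorem}

\paragraph{Optimality.}
Both theorems are tight, even among estimators that know $\alpha$ and $\sigma$.

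\begin{theorem}[Lower bounds with Gaussian design]\label{thm:lower}
Let $X$ have iid $N(0,1)$ entries, let $\sigma>0$, and fix any estimator $\hat\beta$. Let $p(\rho)$ be the infimum of $\Prob\{\norm{\hat\beta-\beta^*}\le\sigma\rho\}$ over all $\beta^*$ and all $(\alpha,\sigma)$-bounded $\eta$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that, if $d<\alpha n\le n/2$, then
\[
p(\rho)\le\frac14\qquad\text{for}\qquad\rho^2=\Big(\frac{c\,d}{\alpha^2n}\Big)^{\alpha n/(\alpha n-d)}.
\]
\item[(b)] For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, if $\alpha\le c_\varepsilon$ and $\alpha n\ge1/c_\varepsilon$, then $p(\rho)\le(1+\varepsilon)\rho\sqrt{\alpha^2n/d}$ for all $\rho>0$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:all} and part (a) differ only in the constant inside the base, hence by a constant factor when $\alpha n\ge2d$. For example, at $n=2d/\alpha$ the optimal squared error is $\Theta(\sigma^2/\alpha^2)$, whereas extrapolating \eqref{eq:old} would predict $\Theta(\sigma^2/\alpha)$.

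More generally, for $n=sd/\alpha$ with $s>1$, the ratio of the lower bound to $\sigma^2d/(\alpha^2n)$ is $c\,(c/(s\alpha))^{1/(s-1)}$. This diverges if $\alpha\to0$ and $s=o(\log(1/\alpha))$. So the logarithm in Theorem \ref{thm:sharp} is necessary.

Now let $\alpha\to0$, $d\to\infty$ and $n=\omega(\frac d\alpha\log\frac1\alpha)$. Theorem \ref{thm:sharp} gives squared error at most $(1+o(1))\sigma^2d/(\alpha^2n)$ with probability $1-o(1)$. By part (b), the leading constant $1$ cannot be lowered. Sharp constants have been studied before in other regimes, through least favorable location families \cite{Hub74} and for Huber estimators with $n/d$ and the contamination rate fixed \cite{DM15}.

\subsection{Results about fast algorithms}

We do not know how to compute the above estimators efficiently, and there is evidence that this is impossible in general. Already for $\sigma=0$, efficient statistical query algorithms need $\tilde\Omega(\sqrt d/\alpha^2)$ samples, and the threshold is conjectured to be $d/\alpha^2$ \cite{DGK25}. From that sample size on, the sharp constant can be attained quickly.

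\begin{theorem}[Sharp guarantees for a fast estimator]\label{thm:fast}
In the setting of Theorem \ref{thm:sharp}, suppose that $n\ge C_\varepsilon d/\alpha^2$. There is an algorithm that takes $X$, $y$, a bound $\Delta\ge\norm{\beta^*}$ and an accuracy $0<\gamma\le\Delta/2$, and uses $O((nd+n\log n)\log(\Delta/\gamma))$ real arithmetic operations. With probability at least $1-2e^{-t^2/2}-e^{-4d}$, its output satisfies \eqref{eq:sharp} or $\norm{\hat\beta-\beta^*}\le\gamma$.
\end{theorem}

All our results concern random designs. We make no claim about the deterministic well-spread designs that are also treated in \cite{dNS21}.

\section{Techniques}

Throughout, we write
\[
m=\alpha n,\qquad\kappa=\sqrt{d/n},\qquad\theta=\kappa/\alpha,\qquad L=\ln(en/d).
\]
For $n\ge d$ we have $\kappa L\le2$. For a candidate $\beta$ we put $u=\beta^*-\beta$ and $r=\norm u$. Its residuals are
\[
\xi_i=y_i-\ip{x_i,\beta}=\eta_i+\ip{x_i,u}.
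\]
Let $\hP$ be the empirical distribution of the points $(x_i,\eta_i)$ and let $P=\E\hP$. We denote a generic point by $(x,\zeta)$, its residual by $\xi=\zeta+\ip{x,u}$, and expectations by $P[\cdot]$ and $\hP[\cdot]$. Obliviousness means that \emph{$x$ and $\zeta$ are independent under $P$}. The letter $C$ denotes an absolute constant that may change between occurrences, while $C_0,C_1,C_2$ are fixed. This section is an informal overview.

\subsection{Sharp guarantees from one Newton step}

Let $\psi_h(t)=\max\{-1,\min\{1,t/h\}\}$. The negative gradient of the Huber loss with transition point $h>0$ is, up to scaling,
\[
G_h(\beta)=\frac1n\sum_{i=1}^n\psi_h(\xi_i)\,x_i.
\]
For Gaussian design its mean is $(\lambda/h)u$, where $\lambda=P(|\xi|\le h)$, and its fluctuations have size $\kappa$. A small gradient therefore implies $r\lesssim\kappa h/\lambda$.

The strong convexity argument of \cite{dNS21} obtains curvature $\lambda\gtrsim\alpha$ from the true inliers. These stay in the quadratic part of the loss only while $r\lesssim\sigma$, which leads to the condition $n\gtrsim d/\alpha^2$. We instead \emph{search} for a point with small gradient at which $m$ residuals are at most $\sigma$. One such point is $\beta^*$. At another such point the small residuals may all belong to outliers, but they supply curvature just as well. An observed count of $m$ implies $\lambda\gtrsim\alpha$ as soon as $m\gtrsim dL$.

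To get the sharp constant we take one Newton step, as in Bickel's one-step estimators \cite{Bic75}. The usual analysis needs $r\ll h$, while here $r$ can be much larger than $h$. We show that a small gradient forces almost all scores $\psi_h(\xi_i)$ to be close to $\psi_h(\eta_i)$, whatever the value of $r$. This is enough to linearize $G_h$.

For the fast algorithm we descend along any gradient $G_h$ that is too large. Testing residuals at all scales and moving along a violated test is also the principle of the balance-finding algorithms in \cite{CV24,CS26}, which use different statistics and symmetric unimodal noise.

\subsection{Few inliers and the volume of spurious fits}

When $m\ll dL$, a count of $m$ small residuals can occur by chance. Let $\sigma=1$. We first discard every $\beta$ whose residuals visibly depend on the design. This is the idea of minimum distance from independence \cite{Man83,BW02}, and related halfspace tests appear in \cite{CS26}.

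For a surviving $\beta$ we show that the residual density is $O(\kappa/r)$. So $m$ of its residuals fall in $[-1,1]$ with probability at most $(C\theta/r)^m$. The expected volume of such fits beyond distance $R$ is about $(C\theta)^mR^{d-m}$ times that of the unit ball. On the other hand, a single fit is surrounded by about a unit ball of approximate fits. Comparing the two volumes gives $R=(C\theta)^{m/(m-d)}$.

Combining a median-type constraint with a search for a dense cluster goes back to work on one-dimensional mean estimation with unequal variances \cite{CDKL14,PJL22,DLLZ23}. An exponent of the form $m/(m-1)$ already appears in the upper bound of \cite{CDKL14} for Gaussian samples. Minimizing an order statistic of the residuals is due to Rousseeuw \cite{Rou84}.

The lower bounds use a variant of the van Trees inequality \cite{GL95} and the second moment method for planted problems (see, e.g., \cite{BMV18}).

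\section{Sharp estimation guarantees from one Newton step}\label{sec:sharp}

In this section we prove Theorem \ref{thm:sharp}. We start with two concentration bounds, proved in Appendix \ref{app:conc}. The first holds for iid rows with any distribution.

\begin{lemma}[Uniform deviations]\label{lem:vc}
Let $n\ge d$. There is an absolute constant $C_0\ge1$ such that, with probability at least $1-e^{-5d}$, every intersection $A$ of at most three open or closed halfspaces of $\R^{d+1}$ satisfies:
\begin{enumerate}
\item[(i)] $|\hP(A)-P(A)|\le C(\kappa P(A)^{1/3}+\kappa^2L)$;
\item[(ii)] $|\hP(A)-P(A)|\le C_0\kappa$;
\item[(iii)] if $\hP(A)\ge C_0\kappa^2L$, then $P(A)>0$ and $|\hP(A)/P(A)-1|\le C(\kappa^2L/\hP(A))^{1/2}$.
\end{enumerate}
\end{lemma}

In the rest of this section and in the next, $X$ is standard Gaussian and $n\ge d$.

\begin{lemma}[Large projections]\label{lem:tail}
Let $T=5\sqrt L$. With probability at least $1-e^{-5d}$, every unit vector $v$ satisfies $\hP[(|\ip{x,v}|-T)_+]\le T\kappa^2$.
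\end{lemma}

\paragraph{Gradient bound.}
We need the gradient at $\beta^*$ at all scales simultaneously, with the correct constant.

\begin{lemma}[Gradient bound at all scales]\label{lem:grad}
Let $\Gamma=\sup_{h>0}\norm{G_h(\beta^*)}$. For $t\ge0$, we have $\Gamma\le(\sqrt d+t)/\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
\end{lemma}

\begin{proof}
Order the samples by decreasing $|\eta_i|$ and set $\sign(0)=1$. Let $V_k=\frac1n\sum_{i\le k}\sign(\eta_i)x_i$. Since $\psi_h(a)=\frac1h\int_0^h\sign(a)\ind{|a|>s}\dd s$, every $G_h(\beta^*)$ is a convex combination of $V_0,\dots,V_n$. The increments of $V_k$ are independent and symmetric. L\'evy's inequality \cite[Proposition 2.3]{LT91} gives $\Prob\{\max_k\norm{V_k}>a\}\le2\,\Prob\{\norm{V_n}>a\}$. As $V_n\sim N(0,\Id/n)$, the claim follows from Gaussian concentration.
\end{proof}

Let $\cE$ be the event that the conclusions of Lemmas \ref{lem:vc} and \ref{lem:tail} hold and $\Gamma\le5\kappa$. It does not depend on $\beta^*$. Its probability is at least $1-2e^{-5d}-2e^{-8d}\ge1-e^{-4d}$.

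\paragraph{Linearization.}
The next bound places no restriction on the distance from $\beta^*$.

\begin{theorem}[Global linearization of the Huber gradient]\label{thm:lin}
On $\cE$, the following holds for all $\beta\in\R^d$ and $h>0$. Put $\lambda=P(|\xi|\le h)$ and $M=\lambda r/h$. Then $M\le1$ and
\[
\norm{G_h(\beta)-G_h(\beta^*)-(\lambda/h)u}\le C\kappa\,(M+\kappa)^{1/8}.
\]
\end{theorem}

\begin{proof}
We may assume $u\ne0$. Let $g=\ip{x,u}/r$ and $\delta=\psi_h(\xi)-\psi_h(\zeta)$. Independence and Gaussian integration by parts give
\[
P[\delta x]=P[\psi_h(\xi)x]=(\lambda/h)u.
\]
So $M=P[\psi_h(\xi)g]\le1$, and the vector to be bounded is $(\hP-P)[\delta x]$.

Since $\psi_h$ is nondecreasing, $\delta g\ge0$. Hence $P[|\delta g|]=M$. Splitting according to whether $|g|\le\sqrt M$ and using $|\delta|\le2$, we get
\begin{equation}\label{eq:delta}
P[|\delta|]\le2P(|g|\le\sqrt M)+M/\sqrt M\le3\sqrt M.
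\end{equation}

Fix a unit vector $v$ and let $w$ be $\ip{x,v}$ clipped to $[-T,T]$. Then
\begin{align*}
\delta&=\frac1h\int_{-h}^h\big(\ind{\zeta\le s<\xi}-\ind{\xi\le s<\zeta}\big)\dd s,\\
w&=\int_0^T\big(\ind{\ip{x,v}>a}-\ind{\ip{x,v}<-a}\big)\dd a.
\end{align*}
Let $q_s=P(\zeta\le s<\xi)+P(\xi\le s<\zeta)$, so that $\frac1h\int_{-h}^hq_s\dd s=P[|\delta|]$. The product of the two integrands is a signed sum of four indicators of sets covered by Lemma \ref{lem:vc}. Each set has $P$-measure at most $\min\{q_s,e^{-a^2/2}\}\le q_s^{3/4}e^{-a^2/8}$. By Lemma \ref{lem:vc}(i), Jensen's inequality and \eqref{eq:delta},
\[
|(\hP-P)[\delta w]|\le\frac Ch\int_{-h}^h\int_0^T\big(\kappa q_s^{1/4}e^{-a^2/24}+\kappa^2L\big)\dd a\dd s\le C\big(\kappa M^{1/8}+\kappa^2L^{3/2}\big).
\]
We have $P[(|\ip{x,v}|-T)_+]\le e^{-T^2/2}\le\kappa^2$. Together with Lemma \ref{lem:tail}, this shows that replacing $w$ by $\ip{x,v}$ adds at most $2(T+1)\kappa^2$. Finally $\kappa L^{3/2}\le C\kappa^{1/8}$, and we take the supremum over $v$.
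\end{proof}

In particular, there is an absolute constant $C_1$ such that on $\cE$,
\begin{equation}\label{eq:crude}
\norm{G_h(\beta)-(\lambda/h)u}\le C_1\kappa\qquad\text{for all }\beta\text{ and }h.
\end{equation}
Call $\beta$ \emph{balanced} if $\norm{G_h(\beta)}\le2C_1\kappa$ for all $h>0$. On $\cE$, the vector $\beta^*$ is balanced, and every balanced $\beta$ satisfies
\begin{equation}\label{eq:bal}
\lambda r/h\le3C_1\kappa\qquad\text{for all }h>0.
\end{equation}

\paragraph{The Newton step.}
Let $h_k(\beta)$ be the $k$-th smallest of $|\xi_1|,\dots,|\xi_n|$. With $h=h_k(\beta)$ and $\hat\lambda=\hP(|\xi|\le h)\ge k/n$, define
\[
N_k(\beta)=\beta+\frac h{\hat\lambda}\,G_h(\beta),\qquad
W_k(\beta)=\frac{nh}k\Big(1+C_2\sqrt{dL/k}\Big).
\]
If $h=0$ we set $N_k(\beta)=\beta$. Both quantities can be computed from the data.

\begin{lemma}[Error after one step]\label{lem:newton}
If the absolute constant $C_2$ is large enough, then on $\cE$, for all balanced $\beta$ and all $k\in[C_0dL,n]$,
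\[
\norm{N_k(\beta)-\beta^*}\le W_k(\beta)\cdot(1+C\kappa^{1/8})\cdot\max\{\Gamma,\kappa\}.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:vc}(iii) gives $\lambda>0$ and $|1-\hat\lambda/\lambda|\le C\sqrt{dL/k}$. If $h=0$, then $P(\xi=0)>0$, which forces $u=0$. If $h>0$, then
\[
N_k(\beta)-\beta^*=\frac h{\hat\lambda}\Big(G_h(\beta^*)+\Big[G_h(\beta)-G_h(\beta^*)-\frac\lambda hu\Big]+\Big(1-\frac{\hat\lambda}\lambda\Big)\frac\lambda hu\Big).
\]
By Theorem \ref{thm:lin} and \eqref{eq:bal}, the three terms have norms at most $\Gamma$, $C\kappa^{9/8}$ and $C\kappa\sqrt{dL/k}$. Since $h/\hat\lambda\le nh/k$, the lemma follows.
\end{proof}

\paragraph{Putting things together.}
The estimator minimizes the error bound of Lemma \ref{lem:newton}.

\begin{algorithm}[Newton step from the best balanced point]\label{alg:sharp}
Minimize $W_k(\beta)$ over balanced $\beta$ and integers $k\in[C_0dL,n]$. Return $N_k(\beta)$.
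\end{algorithm}

Here and below, an estimator with no feasible choice returns $0$. The balanced set is closed. Almost surely any $d$ rows are linearly independent, so the continuous function $h_k$ tends to infinity with $\norm\beta$. Hence the minimum is attained.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The function $\ln(es)/s$ decreases for $s\ge1$. Applied to $s=n/d$, this and the assumption on $n$ give
\[
\frac{dL}m\le\frac{2+2\ln(eC_\varepsilon)}{C_\varepsilon},\qquad\kappa^2\le\frac2{C_\varepsilon}.
\]
For large $C_\varepsilon$, the pair $(\beta^*,m)$ is therefore feasible on $\cE$, and $W_m(\beta^*)\le(1+\varepsilon/3)\sigma/\alpha$. Also $C\kappa^{1/8}\le\varepsilon/3$. Apply Lemma \ref{lem:newton} to the minimizer and bound $\Gamma$ by Lemma \ref{lem:grad}.
\end{proof}

\section{Sharp regression in nearly linear time}

In this section we prove Theorem \ref{thm:fast}. When $\theta$ is small, every balanced point is a good start for the Newton step, so it suffices to find one.

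\begin{algorithm}[Descent to a balanced point]
Let $\beta_0=0$ and $\Delta_j=(2/3)^j\Delta$. For $j=0,1,\dots$:
\begin{enumerate}
\item If $\Delta_j\le\gamma$, return $\beta_j$.
\item If $\beta_j$ is balanced, return $N_k(\beta_j)$ for the $k\in[C_0dL,n]$ that minimizes $W_k(\beta_j)$.
\item Otherwise choose $G=G_h(\beta_j)$ with $\norm G>2C_1\kappa$, and set $\beta_{j+1}=\beta_j+\frac{\Delta_j}2\cdot\frac G{\norm G}$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
\emph{Running time.} Between consecutive nonzero values of $|\xi_i|$, the vector $G_h$ is affine in $1/h$. It is constant below the smallest such value and proportional to $1/h$ above the largest. So its norm is maximized at one of these values, unless all residuals vanish. After sorting, prefix sums give all these vectors in $O(nd)$ operations. There are $O(\log(\Delta/\gamma))$ rounds.

\emph{Descent.} We work on $\cE$ and show by induction that $\norm{\beta^*-\beta_j}\le\Delta_j$. In step 3, \eqref{eq:crude} places a nonnegative multiple of $u=\beta^*-\beta_j$ within distance $\norm G/2$ of $G$. So the angle between $G$ and $u$ is at most $\pi/6$, and
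\[
\norm{\beta^*-\beta_{j+1}}^2\le r^2-\tfrac{\sqrt3}2r\Delta_j+\tfrac14\Delta_j^2\le\tfrac49\Delta_j^2.
\]
The last inequality holds at $r=0$ and $r=\Delta_j$, hence in between by convexity. Thus an output in step 1 has error at most $\gamma$.

\emph{The final step.} Let $\beta$ be balanced. We may assume that $\theta\le C_\varepsilon^{-1/2}$ is small. If $r>0$, use \eqref{eq:bal} with $h=\sigma+r$. The inliers give $\lambda\ge\alpha/2$, so $r\le6C_1\theta(\sigma+r)$. In all cases, then, $r\le12C_1\theta\sigma$. By Chebyshev's inequality and Lemma \ref{lem:vc}(ii),
\[
k:=n\hP\big(|\xi|\le(1+\sqrt\theta)\sigma\big)\ge(1-144C_1^2\theta)m-C_0\kappa n\ge(1-C\theta)m.
\]
Hence $dL/k\le2\theta\kappa L\le4\theta$. This $k$ is allowed in step 2, and $W_k(\beta)\le(1+C\sqrt\theta)\sigma/\alpha$. Since $\kappa\le\theta$, Lemmas \ref{lem:newton} and \ref{lem:grad} give \eqref{eq:sharp}.
\end{proof}

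\section{Bounding the error at every sample size via volume}

In this section we prove Theorem \ref{thm:all}. Call $\beta$ \emph{plausible} if, for all halfspaces $H\subseteq\R^d$ and all $t\in\R$,
\begin{equation}\label{eq:plaus}
\big|\hP(x\in H,\ \xi>t)-\hP(x\in H)\,\hP(\xi>t)\big|\le3C_0\kappa.
\end{equation}
Regularity implies that almost surely any $d$ rows are linearly independent. Let $\ell_i=x_i\T(X\T X)^{-1}x_i$ be the leverage scores. Call $S\subseteq[n]$ \emph{light} if
\[
\prod_{i\in S}(2+n\ell_i/d)\le48^{|S|}.
\]
Put $b=144C_0K^2$ and $B=10^6b$. For $d<k\le n$, put
\[
\theta_k=\sqrt{dn}/k,\qquad R_k=(B\theta_k)^{k/(k-d)}.
\]

\begin{algorithm}[Best plausible fit]\label{alg:all}
If some $\beta$ fits $d+1$ samples exactly, return it. Otherwise consider the objective $R_{|S|}\cdot\max_{i\in S}|\xi_i|$ over plausible $\beta$ and light $S$ with $|S|>d$. Its infimum is positive. Return the $\beta$ of any pair whose value is at most twice the infimum.
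\end{algorithm}

These definitions are invariant under linear changes of coordinates, so we assume $\Sigma=\Id$. Regularity also implies $K\ge1$ and $f\le K/2$ for the density $f$ of every unit marginal. Let $Y=\Id+X\T X/n$. Let $\cE'$ be the event that the conclusions of Lemma \ref{lem:vc} hold and $\det Y\le32^d$.

\begin{lemma}[Feasibility of the truth]\label{lem:feas}
The event $\cE'$ has probability at least $1-e^{-5d}-16^{-d}$, and on it $\beta^*$ is plausible. A fixed set of size $m$ is light with probability at least $1-16^{-m}$.
\end{lemma}

\begin{proof}
The rows are independent and $\Sigma=\Id$. Expanding the determinant shows that every $j\times j$ minor of $X$ has second moment $j!$. By the Cauchy--Binet formula,
\[
\E\det Y=\sum_{j=0}^d\binom dj\binom nj\frac{j!}{n^j}\le2^d.
\]
Markov's inequality gives the bound on $\Prob(\cE')$.

By Lemma \ref{lem:vc}(ii), replacing $\hP$ by $P$ changes the left side of \eqref{eq:plaus} by at most $3C_0\kappa$. For $\beta=\beta^*$ the result is zero, so $\beta^*$ is plausible.

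The positive numbers $2+n\ell_i/d$ are exchangeable and have average $3$. By Maclaurin's inequality, the average of their products over all sets of size $m$ is at most $3^m$. So the product over a fixed set has expectation at most $3^m$, and Markov's inequality applies again.
\end{proof}

\paragraph{Plausible residuals have small density.}
Let $Q(s)$ be the largest fraction of entries of $\eta$ in a closed interval of length $s$. Define the deterministic set
\[
U=\{u\ne0:\ Q(\norm u)\le b\kappa/K\}.
\]

\begin{lemma}\label{lem:dens}
For $u\in U$, the residual $\xi$ has density at most $b\kappa/\norm u$ under $P$. On $\cE'$, if $\beta$ is plausible, then $U$ contains every $u'$ with $0<\norm{u'}\le2r$.
\end{lemma}

\begin{proof}
Let $f$ be the density of $\ip{x,u}/r$ and put $s_i=(t-\eta_i)/r$. The density of $\xi$ at $t$ is
\[
\frac1{nr}\sum_if(s_i)\le\frac1r\int f^*(s)\cdot\frac1n\#\{i:|s-s_i|\le\tfrac12\}\dd s\le\frac{KQ(r)}r.
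\]
This proves the first claim.

For the second, assume $r>0$. Let $F$ be the distribution function of $z=\ip{x,u}$, and choose $a_j$ with $F(a_j)=j/4$ for $j=1,2,3$. The density of $z$ is at most $K/(2r)$, so $a_3-a_1\ge r/K$. For every $a$,
\[
\mathrm{Cov}\big(\ind{z>a_2},\ind{z>a}\big)=F(\min\{a,a_2\})\big(1-F(\max\{a,a_2\})\big)\ge\tfrac18\ind{a_1\le a\le a_3}.
\]
Average this over $a=t-\eta_i$. The left side becomes the covariance under $P$ of $\ind{z>a_2}$ and $\ind{\xi>t}$. By plausibility and Lemma \ref{lem:vc}(ii), this covariance is at most $6C_0\kappa$. Since $t$ is arbitrary, $Q(r/K)\le48C_0\kappa$. Hence $Q(2r)\le\lceil2K\rceil\cdot48C_0\kappa\le b\kappa/K$.
\end{proof}

\paragraph{Excluding distant fits.}
The next theorem is the main step.

\begin{theorem}[No distant plausible fit]\label{thm:vol}
Fix an integer $k\in(d,n]$ and $h>0$. Outside an event of probability at most $16^{-k}$, the following holds on $\cE'$. If $\beta$ is plausible and $|\xi_i|\le h$ on a light set of size $k$, then $r\le R_kh$.
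\end{theorem}

\begin{proof}
Dividing $\eta$ and $u$ by $h$, we may assume $h=1$. We may also assume $r>0$.

\emph{Case 1: $\theta_k\le1/(2C_0)$.} Then $k/n\ge2C_0\kappa$. Lemmas \ref{lem:vc}(ii) and \ref{lem:dens} give
\[
\frac k{2n}\le P(|\xi|\le1)\le\frac{2b\kappa}r,
\]
so $r\le4b\theta_k$. Moreover $d/k=\kappa\theta_k\le\theta_k\le1/2$, so $d/(k-d)\le2\theta_k$. Thus $R_k\ge B\theta_k\cdot\theta_k^{2\theta_k}\ge B\theta_k/3\ge r$.

\emph{Case 2: $\theta_k>1/(2C_0)$.} Then $R:=R_k\ge2$. Let $V$ be the volume of the unit ball in $\R^d$, and define
\[
Z=\int_{u'\in U,\ \norm{u'}\ge R/2}\ \sum_{|S|=k}\ \prod_{i\in S}\frac1{1+(\eta_i+\ip{x_i,u'})^2}\dd u'.
\]
For fixed $u'\in U$ the $n$ factors are independent. By Lemma \ref{lem:dens}, their expectations sum to at most $\pi nb\kappa/\norm{u'}$. So the integrand has expectation at most
\[
\frac1{k!}\Big(\frac{\pi nb\kappa}{\norm{u'}}\Big)^k\le\Big(\frac{e\pi b\theta_k}{\norm{u'}}\Big)^k.
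\]
We integrate in polar coordinates and use $d/(k-d)\le2^k$ and $R^{k-d}=(B\theta_k)^k$:
\begin{equation}\label{eq:EZ}
\E Z\le V\frac d{k-d}(e\pi b\theta_k)^k(R/2)^{d-k}\le V\,(35b/B)^k.
\end{equation}

Now suppose that $\cE'$ holds, and that a plausible $\beta$ with $r>R$ has $|\xi_i|\le1$ on a light set $S$ of size $k$. Let $u'=u+Y^{-1/2}w$, with $w$ uniform in the unit ball. Then $\norm{u'-u}\le1\le r/2$. By Lemma \ref{lem:dens}, $u'$ lies in the domain of integration of $Z$. Since $Y\succeq X\T X/n$, every $i\in S$ satisfies
\[
\E_w(\eta_i+\ip{x_i,u'})^2=\xi_i^2+\frac{x_i\T Y^{-1}x_i}{d+2}\le1+\frac{n\ell_i}d.
\]
Jensen's inequality, applied to the exponential and then to the logarithm, gives
\[
\E_w\prod_{i\in S}\frac1{1+(\eta_i+\ip{x_i,u'})^2}\ge\prod_{i\in S}\frac1{2+n\ell_i/d}\ge48^{-k}.
\]
The vector $u'$ is uniform on an ellipsoid of volume at least $V32^{-d/2}$. Hence $Z\ge V300^{-k}$. By \eqref{eq:EZ} and Markov's inequality, this has probability at most $(10500\,b/B)^k\le16^{-k}$.
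\end{proof}

\paragraph{Putting things together.}
We need Theorem \ref{thm:vol} at only one scale for each $k$.

\begin{proof}[Proof of Theorem \ref{thm:all}]
Suppose first that $\beta$ fits a given set of $d+1$ samples exactly. The first $d$ equations determine $u$, independently of the last row. If $u\ne0$, the last equation holds with conditional probability zero. So almost surely every such $\beta$ equals $\beta^*$. This covers the first branch of Algorithm \ref{alg:all}, and in particular the case $\sigma=0$.

For $\sigma>0$, let $\rho=2R_m\sigma$ and fix a set $S^*$ of $m$ inliers. Apply Theorem \ref{thm:vol} for each $k>d$ with the deterministic scale $h=\rho/R_k$. By Lemma \ref{lem:feas}, except with probability
\[
e^{-5d}+16^{-d}+16^{-m}+\sum_{k>d}16^{-k}\le2^{-d},
\]
all these conclusions hold and the pair $(\beta^*,S^*)$ is feasible. None of the events involved depends on $\beta^*$.

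The chosen pair $(\hat\beta,S)$ then has objective value at most $\rho$. So its residuals on $S$ are at most $\rho/R_{|S|}$ in magnitude, and Theorem \ref{thm:vol} gives $\norm{\hat\beta-\beta^*}\le\rho$. Finally $\theta_m=\theta$ and $B=O(K^2)$, and
\[
\rho^2\le\sigma^2(4B^2\theta^2)^{m/(m-d)}.\qedhere
\]
\end{proof}

\appendix

\section{Lower bounds for oblivious linear regression}

In this section we prove Theorem \ref{thm:lower}. By scaling we take $\sigma=1$. In both lemmas we draw $(\beta^*,\eta)$ at random, independently of $X$. The estimator is then within distance $\rho$ of $\beta^*$ with probability at least $p(\rho)\cdot\Prob\{\eta\text{ is }(\alpha,1)\text{-bounded}\}$.

\begin{lemma}[Laplace noise]\label{lem:laplace}
For every $\alpha'\in(0,1)$ and $\rho>0$,
\[
p(\rho)\cdot\Prob\{\mathrm{Bin}(n,\alpha')\ge m\}\le\frac\rho\kappa\ln\frac1{1-\alpha'}.
\]
\end{lemma}

\begin{proof}
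Let $a=\ln\frac1{1-\alpha'}$. Draw the $\eta_i$ independently with density $\frac a2e^{-a|t|}$, so that $\Prob\{|\eta_i|\le1\}=\alpha'$. Independently draw $\beta^*\sim N(0,s^2\Id)$. The gradient in $\beta^*$ of the logarithm of the joint density of $(\beta^*,X,y)$ is
\[
J=a\sum_i\sign(\eta_i)x_i-\beta^*/s^2,\qquad\text{with}\qquad\E\norm J^2=a^2nd+d/s^2.
\]
The Lipschitz vector field $F(w)=w/\max\{\norm w,\rho\}$ has norm at most $1$. Its divergence is $d/\rho$ inside the ball of radius $\rho$ and nonnegative outside. Integrating by parts in $\beta^*$ with $(X,y)$ fixed, we get
\[
\frac d\rho\,\Prob\{\norm{\beta^*-\hat\beta}\le\rho\}\le\E\,(\operatorname{div}F)(\beta^*-\hat\beta)=-\E\ip{F(\beta^*-\hat\beta),J}\le\sqrt{a^2nd+d/s^2}.
\]
Now let $s\to\infty$.
\end{proof}

\begin{lemma}[Inliers hidden in Gaussian noise]\label{lem:planted}
If $m>d$, then for all $\tau\ge\theta$ and $\rho>0$,
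\[
p(\rho)^2\le(132/\theta)^m\,\tau^{m-d}+(9\rho/\tau)^d.
\]
\end{lemma}

\begin{proof}
Let $s=2\tau/\kappa\ge2$. Draw $\beta^*$ from the uniform distribution $\mu$ on the ball of radius $\tau$. Draw a uniform set $S\subseteq[n]$ of size $m$. Given $S$, draw the $\eta_i$ independently, uniform on $[-1,1]$ for $i\in S$ and from $N(0,s^2)$ otherwise. Then $\eta$ is always $(\alpha,1)$-bounded.

Let $\E_0$ denote expectation when $y\sim N(0,s^2\Id)$ is independent of $X$. Let $\varphi$ be the $N(0,s^2)$ density. Relative to this law, the data for parameter $\beta$ have likelihood ratio
\[
\Lambda_\beta=\E_S\prod_{i\in S}a_\beta(x_i,y_i)\prod_{i\notin S}b_\beta(x_i,y_i),
\]
where
\[
a_\beta(x,y)=\frac{\ind{|y-\ip{x,\beta}|\le1}}{2\varphi(y)},\qquad b_\beta(x,y)=\frac{\varphi(y-\ip{x,\beta})}{\varphi(y)}.
\]

\emph{One sample.} Fix $\beta,\beta'$ in the support of $\mu$. Put $z=\ip{x,\beta}$, $z'=\ip{x,\beta'}$ and $r=\norm{\beta-\beta'}$. Let $w$ be uniform on $[-1,1]$. Using $\E e^{tw}\le e^{t^2/2}$ and $s\ge1$, we have
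\[
\E_0[b_\beta b_{\beta'}\mid x]=e^{zz'/s^2},\qquad
\E_0[a_\beta b_{\beta'}\mid x]=\E_w\,e^{((z+w)z'-z'^2/2)/s^2}\le e^{zz'/s^2}.
\]
By $zz'\le(z^2+z'^2)/2$ and Cauchy--Schwarz, $\E e^{zz'/s^2}\le(1-2\tau^2/s^2)^{-1/2}\le e^{\kappa^2/2}$.

For the remaining product, choose independent standard Gaussians $g_1,g_2$ such that $z-z'=rg_1$ and $z$ is a linear combination of $g_1,g_2$. Then $z^2/s^2\le(g_1^2+g_2^2)/4$. Using $(z+w)^2\le2z^2+2$, we get
\begin{align*}
\E_0[a_\beta a_{\beta'}]&=\E\,\frac{\ind{|z-z'+w|\le1}}{2\varphi(z+w)}\\
&\le\sqrt{\pi/2}\;s\,e^{1/4}\,\E\big[\ind{r|g_1|\le2}\,e^{(g_1^2+g_2^2)/4}\big]\le\frac{4s}{\max\{1,r\}}=:A.
\end{align*}
In the last step, the integral over $g_2$ equals $\sqrt2$, and the integral over $g_1$ is at most $\min\{\sqrt2,4/(r\sqrt{2\pi})\}$. Note that $A\ge1$, since $r\le2\tau\le s$.

\emph{All samples.} Let $S'$ be an independent copy of $S$. A fixed set $I$ is contained in $S'$ with probability at most $\alpha^{|I|}$. Expanding $A^{|S\cap S'|}=\sum_{I\subseteq S\cap S'}(A-1)^{|I|}$ therefore gives $\E A^{|S\cap S'|}\le(1+\alpha A)^m$. With $D=4\alpha s=8\tau/\theta\ge8$, we conclude that
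\[
\E_0[\Lambda_\beta\Lambda_{\beta'}]\le e^{d/2}\big(1+D/\max\{1,r\}\big)^m.
\]

\emph{Nearby pairs.} Two points within distance $\rho$ of $\hat\beta$ are within distance $2\rho$ of each other. By Cauchy--Schwarz,
\begin{align*}
p(\rho)^2&\le\E_0\Big(\int\ind{\norm{\hat\beta-\beta}\le\rho}\,\Lambda_\beta\dd\mu(\beta)\Big)^2
\le\iint_{\norm{\beta-\beta'}\le2\rho}\E_0[\Lambda_\beta\Lambda_{\beta'}]\dd\mu(\beta)\dd\mu(\beta')\\
&\le e^{d/2}\tau^{-d}\int_0^{2\rho}\big(1+D/\max\{1,r\}\big)^m\,d\,r^{d-1}\dd r.
\end{align*}
Split the last integral at $1$, $D$ and $Dm/d$. The four pieces are at most
\[
(2D)^m,\qquad\frac d{m-d}(2D)^m,\qquad2^m(Dm/d)^d\le(2eD)^m,\qquad e^d(2\rho)^d.
\]
Since $1+d\le2^m$, the first three sum to at most $(10D)^m=(80\tau/\theta)^m$. The lemma follows from $80\sqrt e\le132$ and $2e^{3/2}\le9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (a), let $\tau=(\theta/1320)^{m/(m-d)}$ and $\rho_0=\tau/200$. If $\tau\ge\theta$, then Lemma \ref{lem:planted} and $m\ge2$ give $p(\rho_0)^2\le10^{-m}+9/200<1/16$.

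If $\tau<\theta$, use Lemma \ref{lem:laplace} with $\alpha'=\alpha\le1/2$. The integer mean $m$ is a median of the binomial distribution, and $\ln\frac1{1-\alpha}\le2\alpha$. So $p(\rho_0)\le4\rho_0/\theta<1/4$.

In both cases $p(\rho_0)\le1/4$. Since $p$ is nondecreasing and $\rho_0\ge(\theta/264000)^{m/(m-d)}$, part (a) follows.

For (b), use Lemma \ref{lem:laplace} with $\alpha'=(1+\varepsilon/2)\alpha$. As $\alpha\to0$, we have $\ln\frac1{1-\alpha'}=(1+\varepsilon/2+o(1))\alpha$. By Chebyshev's inequality the binomial probability is at least $1-6/(\varepsilon^2m)$. A small enough $c_\varepsilon$ gives the claim.
\end{proof}

\section{Concentration of measure}\label{app:conc}

Bounds like Lemma \ref{lem:vc} are standard for identically distributed samples; see \cite{GK06}. We include the argument because the points $(x_i,\eta_i)$ are only independent. We use two published results, for a countable class $\mathcal A$ of sets.

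\begin{itemize}
\item If $\mathcal A$ has VC dimension $v\ge1$, then its $L_2$ covering numbers at radius $s\in(0,1)$ are at most $(2/s)^{Cv}$, under every probability measure \cite[Theorem 8.3.18]{Ver18}.
\item Let $Z=\sup_{A\in\mathcal A}|\hP(A)-P(A)|$, and suppose $P(A)\le p$ for all $A\in\mathcal A$. For independent samples and $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:KR}
Z\le2\,\E Z+C\sqrt{pt/n}+Ct/n.
\end{equation}
This follows from Talagrand's inequality in the form of \cite[Theorem 1.1]{KR05}.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:vc}]
Let $\omega(p)=\sqrt{p\ln(e/p)}$, which is continuous and increasing on $[0,1]$. We show that with probability at least $1-e^{-5d}$, all the sets in question satisfy
\begin{equation}\label{eq:omega}
|\hP(A)-P(A)|\le C\big(\kappa\,\omega(P(A))+\kappa^2L\big).
\end{equation}
They form a class of VC dimension $O(d)$ that contains the empty set. Each is a pointwise limit of sets defined by rational coefficients, so it suffices to treat those.

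For $p\in(0,1]$, let $Z_p$ be the supremum of $|\hP(A)-P(A)|$ over sets with $P(A)\le p$. These sets have $\hP(A)\le\min\{1,p+Z_p\}$. Symmetrization requires only independence. Combining it with Dudley's entropy bound and Jensen's inequality gives
\[
\E Z_p\le C\kappa\,\E\int_0^{\sqrt{\min\{1,p+Z_p\}}}\sqrt{\ln(e/s)}\dd s\le C\kappa\sqrt{(p+\E Z_p)\ln(e/p)}.
\]
Hence $\E Z_p\le C(\kappa\,\omega(p)+\kappa^2\ln(e/p))$.

Apply \eqref{eq:KR} with $p=e^{-j}$ and $t=5d+j+1\le6d\ln(e/p)$, for $j=0,\dots,\lceil\ln(n/d)\rceil$. With probability at least $1-e^{-5d}$, all these $p$ satisfy $Z_p\le C(\kappa\,\omega(p)+\kappa^2L)$. Given $A$, take the smallest such $p\ge P(A)$. Either $p\le eP(A)$ or $p\le\kappa^2$, and in both cases \eqref{eq:omega} follows.

Part (i) follows from $\omega(p)\le Cp^{1/3}$. Part (ii) follows from $\omega\le1$ and $\kappa L\le2$. For (iii), use $\omega(p)\le\sqrt{pL}+\kappa\sqrt L$ to get
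\[
|\hP(A)-P(A)|\le C\big(\sqrt{\kappa^2LP(A)}+\kappa^2L\big)\le\tfrac12P(A)+C'\kappa^2L
\]
for an absolute constant $C'$. If $C_0\ge4C'$, the second bound gives $P(A)\ge\hP(A)/2$. Dividing the first bound by $P(A)$ then gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
There are at most $2^d\binom nd\le e^{2dL}$ signed sums of $d$ distinct rows, each with law $N(0,d\,\Id)$. By Gaussian concentration and a union bound, with probability at least $1-e^{-5d}$ all of them have norm at most $\sqrt d(\sqrt d+\sqrt{14dL})<dT$. On this event, for every unit vector $v$, the $d$ largest values of $|\ip{x_i,v}|$ sum to less than $dT$. So fewer than $d$ values exceed $T$, and their sum is at most $dT=nT\kappa^2$.
\end{proof}

\end{document}
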